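# Stochastic Approximation from Function Values: The Optimal $O(1/\sqrt{T})$ Rate with Only a Finite Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonnegative smooth losses with a strongly convex risk, stochastic gradient methods have guarantees in which the minimal risk $F_*$ serves as the noise level. We ask whether $F_*$ can play the same role when the learner sees no gradients, only one value of each sampled loss. These values need not have any moment beyond the mean, so the usual theory of zeroth-order optimization gives no rate. Let $d$ be the dimension and $\kappa$ the condition number. First, we give an efficient algorithm whose expected excess risk after $T$ values is $O(F_*d\kappa^{3/4}/\sqrt T)$, plus an exponentially decaying term. For convex losses the bound improves to $O(F_*d\sqrt{\kappa\log(2\kappa)/T})$. Second, we prove an $\Omega(F_*d\sqrt{\kappa/T})$ lower bound. Third, we show that this rate requires queries far from the optimum, and we determine the trade-off between accuracy and query distance up to absolute constants over a wide range. In particular, for fixed $d$ and $\kappa\ge2$, the minimax excess risk is of order $T^{-1/2}$, as it is under bounded noise, while the minimax regret rises from order $\sqrt T$ to order $T^{2/3}$.

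## 1 Introduction

Consider the stochastic optimization problem
$$
\min_{w\in\mathcal W}\ F(w)=\mathrm E_{f\sim\mathbb P}[f(w)],
$$
where $\mathcal W\subseteq\mathbb R^d$ is closed and convex and $\mathbb P$ is unknown. Zhang and Zhou (2019) studied stochastic approximation (SA) when $f$ is nonnegative and $L$-smooth and $F$ is $\lambda$-strongly convex. Write $\kappa=L/\lambda$ and $F_*=\min_{\mathcal W}F$. With $T$ stochastic gradients they obtained an $O(2^{-\Omega(T/\kappa)}+F_*)$ risk bound. For bounded gradients, a constant $\alpha>1$ and $T\ge\kappa^\alpha$, they also obtained an $O(1/[\lambda T^\alpha]+\kappa F_*/T)$ bound.

Both nonnegativity and $F_*$ concern the *values* of the losses. Yet the algorithms never read a value, and Remark 3 of that paper points out that they are unchanged when a constant is added to $f$. This suggests the opposite question: **if we read only values, one per sample, does $F_*$ still control the excess risk?**

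There is reason to doubt it. The gradient theory rests on the inequality $\|\nabla f\|^2\le 2Lf$, which turns a first moment of the values into a second moment of the gradients. The values themselves gain nothing from it. In least squares, for example, the risk is finite when the labels have two moments, but the observed loss has finite variance only when they have four. With a first moment alone, even the number $F(w)$ cannot be estimated at any uniform rate.

Nevertheless, the answer is yes. The intuition is that an event of probability $p$ can carry losses of size $F_*/p$, but contributes at most $pL$ to the curvature of $F$. The noisiest part of the risk is therefore also the flattest, and it can be differenced over long distances. We cut the observed loss into layers by size and give each layer its own smoothing radius. Our contributions are as follows.

- We propose an algorithm that attains an $O(F_*d\kappa^{3/4}/\sqrt T)$ excess risk after an exponentially decaying transient. It does not know $F_*$, and it needs neither bounded gradients nor convexity of the individual losses.
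- For convex losses we improve the bound to $O(F_*d\sqrt{\kappa\log(2\kappa)/T})$, and we prove that $\Omega(F_*d\sqrt{\kappa/T})$ is unavoidable.
- We prove that distant queries are necessary. If the mean squared distance from the queries to the optimum is at most $\rho/\lambda$, the minimax excess risk is $\Theta\big(d\sqrt{\kappa F_*^3/(\rho T)}\big)$ over a wide range of $\rho$. For fixed $\kappa\ge 2$, the minimax regret is $\Theta(F_*d^{2/3}T^{2/3})$.

## 2 Related Work

We discuss small-risk bounds first and then methods based on function values.

### 2.1 Stochastic Approximation with Small Risk

Srebro et al. (2010) used the self-bounding property of nonnegative smooth functions to obtain rates that improve as $F_*$ decreases. Under strong convexity, related guarantees appear in Moulines and Bach (2011), Needell et al. (2014), Zhang and Zhou (2019), Stich (2019), and Woodworth and Srebro (2021). All of these use gradients. If the same loss can be evaluated twice, a difference of values can stand in for a gradient (Duchi et al., 2015), and small-loss bounds are again available (Yu et al., 2026). With one value per sample, this cancellation is impossible.

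### 2.2 Optimization from Noisy Function Values

The one-point gradient estimator goes back to Nemirovski and Yudin (1983) and Flaxman et al. (2005). For smooth and strongly convex objectives with bounded noise variance, the optimal rate is $d/\sqrt T$ when the other parameters are fixed (Polyak and Tsybakov, 1990; Shamir, 2013; Akhavan et al., 2020). For bounded losses, regret $\widetilde O(\sqrt T)$ is attainable (Agarwal et al., 2010; Hazan and Levy, 2014). Recent sharp results treat higher-order smoothness (Zhang et al., 2026) and one-dimensional convex functions with sub-Gaussian noise (Carpentier et al., 2026). Noise that vanishes at the optimum has been studied for evolution strategies (Jebalia and Auger, 2008; Cauwet, 2014).

Work on heavy tails usually assumes a moment of order $1+\delta$. The resulting rates, such as $T^{-\delta/(1+\delta)}$, become trivial as $\delta\to0$ (Bubeck et al., 2013; Dorn et al., 2023). Heavier tails can be handled when the noise is symmetric (Kornilov et al., 2024). We know of no earlier one-point convergence rate under the assumptions below.

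## 3 Our Results

We state the model, then the algorithms and their guarantees, and finally the lower bounds.

### 3.1 Assumptions

In each of $T$ rounds, the algorithm chooses $x_t\in\mathbb R^d$ and observes the number $f_t(x_t)$, where $f_t\sim\mathbb P$ is a fresh sample. It then returns $\widehat w\in\mathcal W$. It may be randomized, and it knows $L$ and $\lambda$.

**Assumption 1.** Almost surely $f\ge0$ on $\mathbb R^d$, and $F=\mathrm E f$ is finite.

**Assumption 2.** Almost surely $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 3.** $F$ is $\lambda$-strongly convex on $\mathbb R^d$.

Assumptions 1–3 are in force throughout. The next one is used only where stated.

**Assumption 4.** Almost surely $f$ is convex.

Let $w_*$ minimize $F$ over $\mathcal W$, let $w_0\in\mathcal W$ be the initial point, and put $\Delta=F(w_0)-F_*$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

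**Remark 1.** Two features of the model deserve comment.

- Smoothness of the samples is essential. An oracle that returns $F(x)/\delta$ with probability $\delta$, and zero otherwise, is nonnegative and unbiased, but it reveals nothing for about $1/\delta$ rounds.
- Queries may leave $\mathcal W$, so the assumptions are imposed on all of $\mathbb R^d$. Remark 4 shows that this freedom is needed.

### 3.2 A General Algorithm

#### 3.2.1 Value-Based Stochastic Approximation (VSA)

Fix once and for all a nonincreasing $C^2$ function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. A piecewise polynomial will do. The estimator has two design parameters: $V$ sets the height of the lowest layer, and increasing $h$ shortens all the probes. We call $(V,h)$ *admissible* if one of the following holds:
$$
\text{(A)}\quad V=\sqrt\kappa,\ \ h\ge2\sqrt\kappa;\qquad\qquad
\text{(B)}\quad V=1,\ \ h\ge\log_2(8\kappa),\ \text{ and Assumption 4 holds.}
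$$

Given a scale $\mu>0$ and an accuracy $\gamma\in(0,1]$, let $J=\lfloor\log_2(\kappa/(V\gamma))\rfloor$. For $0\le j\le J$, define
$$
v_j=2^jV\mu,\qquad a_j=\min\Big\{V,\frac{\kappa}{2^jV}\Big\},\qquad q_j=\frac{a_j}{\sum_{i=0}^Ja_i},\qquad r_j^2=\frac{\gamma v_j}{4Lhq_j}. \tag{1}
$$
The $j$-th layer of a value $y\ge0$ is $\psi_j(y)=\int_0^y\phi_j(s)\,ds$, where
$$
\phi_0(s)=\chi(s/v_0),\qquad \phi_j(s)=\chi(s/v_j)-\chi(2s/v_j)\quad(j\ge1).
$$

> **Algorithm 1: Layered Estimator, $\mathrm{LE}(w,\mu,\gamma)$**
>
> 1. If $\mu=0$, query $x=w$ and return $g=0$.
> 2. Otherwise draw $j$ with probability $q_j$, and independently draw $u$ uniformly from the unit sphere.
> 3. Query $x=w+r_ju$ and return $g=\dfrac{d}{q_jr_j}\,\psi_j(f(x))\,u$.

We use this estimator inside the epoch scheme of Hazan and Kale (2011). Fixed-length epochs are followed by doubling epochs, which are the two schedules analyzed by Zhang and Zhou (2019). The scale $\mu$ is a running sum of observed losses. Below, $\gamma_0\in(0,1)$ is the absolute constant of Lemma 7.

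> **Algorithm 2: VSA**
>
> **Input:** $T$, $w_0$, an admissible pair $(V,h)$, and an integer $K\ge0$.
>
> 1. Set $N=\lceil d^2\kappa h/\gamma_0^2\rceil$, $\ n_k=N\,2^{\max\{k-K,0\}}$, and $z_0=w_0$.
> 2. For $k=0,1,\dots$, as long as $2\sum_{i\le k}n_i\le T$, run the following epoch.
>    - Set $n=n_k$, $\ \gamma=\gamma_k'=\sqrt{d^2\kappa h/n}$, $\ \eta=16/(\lambda n)$, $\ w_1=z_k$, and $\mu_1=0$.
>    - For $t=1,\dots,n$, compute $g_t=\mathrm{LE}(w_t,\mu_t,\gamma)$, query $w_t$ to obtain a value $y_t$, and update
>    $$w_{t+1}=\Pi_{\mathcal W}[w_t-\eta g_t],\qquad \mu_{t+1}=\mu_t+y_t/n.$$
>    - Set $z_{k+1}=\frac1n\sum_{t=1}^nw_t$.
> 3. Return the last point $z_k$ as $\widehat w$, and spend any remaining queries at $\widehat w$.

**Theorem 1.** *Run VSA with $V=\sqrt\kappa$, $h=2\sqrt\kappa$ and $K=\lfloor T/(4N)\rfloor$. Under Assumptions 1–3, for every $T\ge1$,*
$$
\mathrm E[F(\widehat w)]-F_*\le4\Delta\exp\Big(-\frac{cT}{d^2\kappa^{3/2}}\Big)+CF_*\frac{d\,\kappa^{3/4}}{\sqrt T}.
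$$

**Remark 2.** The algorithm is given neither $F_*$ nor $\Delta$. When $F_*=0$ it converges linearly, although the observed values at every non-optimal point may be noisy.

#### 3.2.2 Comparisons with Previous Results

The closest upper bound is that of Akhavan et al. (2020). On a compact domain, with additive noise of second moment $\sigma^2$, its leading term is $O(\sigma d\sqrt{\kappa/T})$. That bound is preferable when it applies and $\sigma$ is small relative to $F_*$. In our model, however, $\sigma/F_*$ can be arbitrarily large or infinite, even for $d=1$ and $\kappa=2$. Theorem 1 keeps the same dependence on $d$ and $T$ with no condition on $\sigma$. Unlike the heavy-tailed results in Section 2.2, it needs no extra moment and no symmetry.

### 3.3 A Special Algorithm for Convex Losses

In general, smoothing different layers at different radii destroys convexity. This is why case (A) places all values up to $\sqrt\kappa\,\mu$ in a single layer. If each loss is convex, nonnegative combinations of its nearby gradients are still approximate subgradients, and we can use finer layers.

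**Theorem 2.** *Run VSA with $V=1$, $h=\log_2(8\kappa)$ and $K=\lfloor T/(4N)\rfloor$. Under Assumptions 1–4, for every $T\ge1$,*
$$
\mathrm E[F(\widehat w)]-F_*\le4\Delta\exp\Big(-\frac{cT}{d^2\kappa\log(2\kappa)}\Big)+CF_*\,d\sqrt{\frac{\kappa\log(2\kappa)}{T}}.
$$

### 3.4 Lower Bounds and the Need for Distant Queries

Let $\mathcal P(M)$ be the class of problems with $\mathcal W=\mathbb R^d$, $w_0=0$ and $F(0)\le M$ that satisfy Assumptions 1–3. On this class, $F_*\le M$ and $\Delta\le M$. Let $\mathcal P_{\rm cvx}(M)$ be the subclass that also satisfies Assumption 4. All the hard instances below have $F_*\ge M/4$.

**Theorem 3.** *Let $\kappa\ge2$ and $T\ge d^2\kappa$. For every algorithm there is a problem in $\mathcal P_{\rm cvx}(M)$ on which*
$$
\mathrm E[F(\widehat w)]-F_*\ge cM\,d\sqrt{\kappa/T}.
$$

**Remark 3.** The leading term of Theorem 1 is thus optimal for fixed $\kappa$, and that of Theorem 2 is optimal up to $\sqrt{\log(2\kappa)}$. In the hard instances, the losses near the optimum are bounded by $O(\kappa M)$. Hence, for fixed $\kappa$, passing from bounded losses to losses with only a finite mean does not change the minimax rate.

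Heavy tails do change where an algorithm must query. Define its *spread* on a problem by
$$
\mathrm{Sp}=\frac\lambda T\sum_{t=1}^T\mathrm E\|x_t-w_*\|^2.
$$

**Theorem 4.** *Run VSA with any admissible $(V,h)$ and $K=0$, and put $\varepsilon_h=\Delta d^2\kappa h/T+F_*d\sqrt{\kappa h/T}$. Then*
$$
\mathrm E[F(\widehat w)]-F_*\le C\varepsilon_h,\qquad \mathrm{Sp}\le C\varepsilon_h+F_*/h.
$$

**Theorem 5.** *Let $\kappa\ge2$ and $0<\rho\le M$. If an algorithm has $\mathrm{Sp}\le\rho$ on every problem in $\mathcal P_{\rm cvx}(M)$, then on some problem in this class*
$$
\mathrm E[F(\widehat w)]-F_*\ge c\min\Big\{\rho,\ d\sqrt{\frac{\kappa M^3}{\rho T}}\Big\}.
$$

**Corollary 6.** *Let $\kappa\ge2$. There is an absolute constant $C_1$ for which the following statements hold.*

1. *Suppose $C_1M(d^2\kappa/T)^{1/3}\le\rho\le M/\sqrt\kappa$. Among algorithms whose spread is at most $\rho$ throughout $\mathcal P(M)$, the minimax excess risk is $\Theta\big(d\sqrt{\kappa M^3/(\rho T)}\big)$, with absolute constants. For $\mathcal P_{\rm cvx}(M)$, the same holds up to $\rho=M/\log_2(8\kappa)$.*
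2. *For fixed $\kappa$ and $T\ge C_1^3d^2\kappa^{5/2}$, the minimax value of the regret $\sum_{t=1}^T\mathrm E[F(x_t)-F_*]$ over either class is $\Theta(Md^{2/3}T^{2/3})$.*

**Remark 4.** The proof of Theorem 5 also applies when $\mathcal W$ is the ball of radius $\sqrt{\rho/\lambda}$ about the origin and all queries must lie in $\mathcal W$. For $T\ge d^2\kappa$, taking $\rho=M(d^2\kappa/T)^{1/3}$ shows that feasible queries cannot guarantee a rate better than $T^{-1/3}$ uniformly over domains.

## 4 Analysis

Besides the tools already credited, we use the importance-weighted choice of one level familiar from Rhee and Glynn (2015), and a summation inequality of Auer et al. (2002). The lower bounds borrow two ideas from Shamir (2013): localizing the perturbation, and bounding information through the size of the queries.

We begin with three standard facts. First, $0\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$ gives the self-bounding property (Srebro et al., 2010). Applying it to the gradient of $\sqrt{f+\delta}$ and letting $\delta\downarrow0$, we have
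$$
\|\nabla f(x)\|^2\le2Lf(x),\qquad \big|\sqrt{f(x)}-\sqrt{f(x')}\big|\le\sqrt{L/2}\,\|x-x'\|. \tag{2}
$$
In particular, $\nabla F=\mathrm E\nabla f$ and $F$ is $L$-smooth. Second, strong convexity gives
$$
\tfrac\lambda2\|w-w_*\|^2\le F(w)-F_*\qquad(w\in\mathcal W). \tag{3}
$$
Third, if $\Phi$ is convex and $L$-smooth and $\|x-w\|\le r$, then
$$
\langle\nabla\Phi(x),w-w_*\rangle\ge\Phi(w)-\Phi(w_*)-Lr^2/2. \tag{4}
$$
To see this, write $w-w_*=(w-x)+(x-w_*)$, and use smoothness on the first part and convexity on the second.

### 4.1 Proofs of Theorems 1, 2 and 4

The following lemma describes one epoch.

**Lemma 7.** *There is an absolute constant $\gamma_0\in(0,1)$ with the following property. Run an epoch of length $n$ from a fixed $w_1\in\mathcal W$, with $(V,h)$ admissible and $\gamma=\sqrt{d^2\kappa h/n}\le\gamma_0$. Then $A=\frac1n\sum_{t=1}^n\mathrm EF(w_t)$ satisfies*
$$
A-F_*\le\frac{F(w_1)-F_*}{4}+\frac{\gamma}{\gamma_0}F_*. \tag{5}
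$$
*Moreover, summing over the $2n$ queries $x$ of the epoch,*
$$
\lambda\sum_x\mathrm E\|x-w_*\|^2\le5n(A-F_*)+\frac{nF_*}{2h}. \tag{6}
$$

Let $e_k=\mathrm EF(z_k)-F_*$, and let $A_k$ be the average expected risk of the iterates in epoch $k$. The choice of $N$ ensures $\gamma_k'\le\gamma_0$. By Jensen's inequality and (5), applied conditionally on $z_k$,
$$
e_{k+1}\le A_k-F_*\le e_k/4+(\gamma_k'/\gamma_0)F_*.
$$
Since $\gamma_k'\le\sqrt2\,\gamma_{k+1}'$ and $\frac74\sqrt2<3$, induction gives
$$
e_k\le4^{-k}\Delta+\frac{3\gamma_k'}{\gamma_0}F_*,\qquad A_k-F_*\le4^{-k-1}\Delta+\frac{2\gamma_k'}{\gamma_0}F_*. \tag{7}
$$

Let $m$ be the number of completed epochs, so that $\widehat w=z_m$. In all three theorems $2KN\le T/2$, and hence $m\ge K$. Epoch $m$ does not fit in the budget, so $T<2KN+4n_m$. Therefore $n_m>T/8$, and
$$
e_m\le4^{-m}\Delta+CF_*d\sqrt{\kappa h/T}. \tag{8}
$$
For $K=\lfloor T/(4N)\rfloor$ we have $4^{-m}\le4\cdot4^{-T/(4N)}$. Substituting the two values of $h$ proves Theorems 1 and 2.

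For $K=0$ we have $4^{-m}\le2^{-m}=N/n_m\le8N/T$, so (8) gives $e_m\le C\varepsilon_h$. Summing the geometric series in (7) yields
$$
\sum_{k<m}n_k(A_k-F_*)\le N\Delta+CF_*d\sqrt{\kappa hT}\le CT\varepsilon_h.
$$
By (6), the completed epochs contribute at most $C\varepsilon_h+F_*/h$ to the spread. By (3), the remaining queries contribute at most $2e_m$. This proves Theorem 4. ∎

### 4.2 Proof of Lemma 7

The main step is the next lemma. It says that, from a single function value, the layered estimator produces an approximate gradient whose *second* moment is bounded through the *first* moment of the loss.

**Lemma 8.** *Let $(V,h)$ be admissible, $w\in\mathcal W$, $\mu\ge0$ and $\gamma\in(0,1]$, and put $S=\kappa\mu/\gamma$. The query $x$ and the output $g$ of $\mathrm{LE}(w,\mu,\gamma)$ satisfy $\mathrm Ex=w$ and, with the convention $0/0=0$,*
$$
\mathrm E\|x-w\|^2\le\frac{\mu}{2\lambda h},\qquad \mathrm E\|g\|^2\le\frac{Cd^2Lh}{\gamma}\big(F(w)+\mu\big), \tag{9}
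$$
$$
\langle\mathrm Eg,w-w_*\rangle\ge F(w)-F_*-C\gamma\big(F(w)+\mu\big)-C\sqrt L\,\|w-w_*\|\;\mathrm E\frac{f(w)}{\sqrt{S+f(w)}}. \tag{10}
$$

Let $\mathrm E_t$ denote expectation given the history before iteration $t$. Put
$$
\delta_t=w_t-w_*,\qquad R=\max_{t\le n+1}\|\delta_t\|,\qquad \beta_t=\frac{y_t}{\sqrt{\kappa\mu_t/\gamma+y_t}}.
$$
Since $F$ grows at most quadratically, (9) and induction show that $A$ and $\mathrm ER^2$ are finite. We also have $\mathrm E\mu_t\le A$ and $d^2Lh/\gamma=\lambda\gamma n$. Hence (9) gives
$$
\mathrm E\sum_{t=1}^n\|g_t\|^2\le C\lambda\gamma n^2A. \tag{11}
$$

The running sum $\mu_t$ may be a poor estimate of the risk, but the total bias it causes can be bounded along every path. Let $\nu=\kappa/(\gamma n)=\gamma/(d^2h)\le1$ and $Y_t=\sum_{s\le t}y_s$. Then $\kappa\mu_t/\gamma+y_t\ge\nu Y_t$, so
$$
\beta_t\le\frac{y_t}{\sqrt{\nu Y_t}}\le\frac{2}{\sqrt\nu}\big(\sqrt{Y_t}-\sqrt{Y_{t-1}}\big).
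$$
Summing over $t$ and using $\mathrm EY_n=nA$, we obtain
$$
L\,\mathrm E\Big(\sum_{t=1}^n\beta_t\Big)^2\le\frac{4LnA}{\nu}=4\lambda\gamma n^2A. \tag{12}
$$

Projection is nonexpansive, so $\|\delta_{t+1}\|^2\le\|\delta_t\|^2-2\eta\langle g_t,\delta_t\rangle+\eta^2\|g_t\|^2$. Introduce the martingale $Z_t=\sum_{s\le t}\langle\mathrm E_sg_s-g_s,\delta_s\rangle$. Summing and applying (10), we find that for every $t\le n$,
$$
\|\delta_{t+1}\|^2+2\eta\sum_{s\le t}\big(F(w_s)-F_*\big)\le U, \tag{13}
$$
where
$$
U=\|\delta_1\|^2+C\eta\gamma\sum_{s=1}^n\big(F(w_s)+\mu_s\big)+C\eta\sqrt L\sum_{s=1}^n\|\delta_s\|\,\mathrm E_s\beta_s+\eta^2\sum_{s=1}^n\|g_s\|^2+2\eta\max_{s\le n}|Z_s|.
$$
Both terms on the left of (13) are nonnegative, so $R^2\le U$.

By the tower property, the Cauchy–Schwarz inequality and (12),
$$
\sqrt L\,\mathrm E\sum_s\|\delta_s\|\,\mathrm E_s\beta_s\le\sqrt L\,\mathrm E\Big[R\sum_s\beta_s\Big]\le2n\sqrt{\lambda\gamma A\,\mathrm ER^2}.
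$$
The inequality of Davis (1970) states that $\mathrm E\max_s|Z_s|\le C\,\mathrm E\big(\sum_s(Z_s-Z_{s-1})^2\big)^{1/2}$ for any real martingale with $Z_0=0$. Together with (11), it gives
$$
\mathrm E\max_s|Z_s|\le C\,\mathrm E\Big[R\Big(\sum_s\|g_s-\mathrm E_sg_s\|^2\Big)^{1/2}\Big]\le Cn\sqrt{\lambda\gamma A\,\mathrm ER^2}.
$$
Thus $\mathrm EU$ is finite. Using $\eta n=16/\lambda$ and $\mathrm ER^2\le\mathrm EU$, we get
$$
\mathrm EU\le\|\delta_1\|^2+\frac{C\gamma A}{\lambda}+C\sqrt{\frac{\gamma A}{\lambda}\,\mathrm EU},\qquad\text{and therefore}\qquad \mathrm EU\le2\|\delta_1\|^2+\frac{C\gamma A}{\lambda}.
$$
On the other hand, (13) with $t=n$ gives $32(A-F_*)/\lambda\le\mathrm EU$. By (3),
$$
A-F_*\le\frac{F(w_1)-F_*}{8}+C_0\gamma A
$$
for an absolute constant $C_0\ge1$. So far we have used only $\gamma\le1$. Setting $\gamma_0=1/(2C_0)$ and rearranging proves (5).

Finally, by (3), (9) and $\mathrm E_tx=w_t$, the two queries of iteration $t$ contribute at most $4(\mathrm EF(w_t)-F_*)+A/(2h)$ to the left side of (6). Summing over $t$ and using $h\ge1$ proves (6). ∎

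### 4.3 Proof of Lemma 8

If $\mu=0$, then (9) is trivial, and (10) follows from
$$
F(w)-F_*\le\|\nabla F(w)\|\,\|w-w_*\|\le\sqrt{2L}\,\|w-w_*\|\,\mathrm E\sqrt{f(w)}.
$$
Assume from now on that $\mu>0$.

**Step 1: the radii.** We have $S/2<v_J\le S$. Hence $\sum_jq_jr_j^2\le2\gamma S/(4Lh)=\mu/(2\lambda h)$, which is the first bound in (9). The identity $\mathrm Ex=w$ holds by symmetry.

In both admissible cases $\sum_ja_j\le h$, so $hq_j\ge a_j$. The relative radii $\tau_j=r_j\sqrt{L/v_j}$ therefore satisfy
$$
\tau_j^2\le\frac{\gamma}{4a_j}=\frac14\max\Big\{\frac\gamma V,\frac{v_j}{S}\Big\}\le\frac14. \tag{14}
$$
Since $V^2\le\kappa$, this also gives $Lr_0^2\le\gamma\mu/4$.

**Step 2: only a few layers are active.** The functions $\phi_j$ take values in $[0,1]$ and sum to $\chi(\cdot/v_J)$. They satisfy $|\phi_j'|\le C/v_j$ and $|\phi_j''|\le C/v_j^2$. Each $\phi_j$ vanishes above $2v_j$, and for $j\ge1$ it also vanishes below $v_j/2$.

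Fix a sample $f$, and put $y=f(w)$ and $y_*=f(w_*)$. If $\|x-w\|\le r_j$, then (2) and (14) give
$$
\big|\sqrt{f(x)}-\sqrt y\big|\le\sqrt{v_j/8}. \tag{15}
$$
Call $j$ *active* if $y\le4v_j$ and, in addition, either $j=0$ or $v_j\le8y$. At most seven indices are active. If $j$ is inactive, (15) shows that $\phi_j(f(x))=0$ on the whole ball $\|x-w\|\le r_j$. If $j$ is active, then on this ball
$$
|f(x)-y|\le\sqrt{2Ly}\,r_j+Lr_j^2/2\le4\tau_jv_j. \tag{16}
$$

**Step 3: the second moment.** By (1),
$$
\mathrm E\big[\|g\|^2\mid f\big]=\frac{4d^2Lh}{\gamma}\sum_{j=0}^J\frac{\mathrm E_u\,\psi_j(f(w+r_ju))^2}{v_j}.
$$
We have $\psi_j(s)\le\min\{s,2v_j\}$. By (2), the term with $j=0$ is at most $2(2y+Lr_0^2)\le4y+\mu$. A term with $j\ge1$ is at most $4v_j$, and by (15) it vanishes unless $v_j\le8y$. These terms sum to at most $64y$. Taking the expectation over $f$ completes the proof of (9).

**Step 4: the mean when $y$ is large.** Let $b$ be uniform in the unit ball. For $\Psi\in C^1$, the divergence theorem gives $\frac dr\mathrm E_u[\Psi(w+ru)u]=\mathrm E_b\nabla\Psi(w+rb)$. Applying this to each $\psi_j\circ f$ yields
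$$
\bar g:=\mathrm E[g\mid f]=\sum_{j=0}^J\mathrm E_b\big[\phi_j(f(w+r_jb))\,\nabla f(w+r_jb)\big]. \tag{17}
$$
Put $y_c=\kappa\mu/(8V)$ and $\beta=y/\sqrt{S+y}$. We claim that
$$
\|\bar g-\nabla f(w)\|\le C\sqrt L\,\beta\quad\text{and}\quad Lr_0\le C\sqrt L\,\beta\qquad\text{whenever }y>y_c. \tag{18}
$$
Indeed, $y>y_c$ implies $v_0\le8y$ and $\gamma/V\le8y/S$. For $j=0$ and for every active $j$ we thus have $v_j\le8y$, and (14) gives
$$
\tau_j^2\le\frac14\min\Big\{1,\frac{8y}S\Big\}\le\frac{9y}{4(S+y)}.
$$
For these indices, both $Lr_j=\tau_j\sqrt{Lv_j}$ and $\tau_j\|\nabla f(w)\|$ are at most $C\sqrt L\beta$. By (16), $|\phi_j(f(w+r_jb))-\phi_j(y)|\le C\tau_j$ for active $j$. Consequently,
$$
\big\|\bar g-\chi(y/v_J)\nabla f(w)\big\|\le\sum_{j\text{ active}}\big(Lr_j+C\tau_j\|\nabla f(w)\|\big)\le C\sqrt L\,\beta.
$$
If $\chi(y/v_J)\ne1$, then $y>S/2$, and so $\|\nabla f(w)\|\le\sqrt{2Ly}\le\sqrt{6L}\,\beta$. This proves (18).

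**Step 5: conclusion in case (A).** Here $y_c=v_0/8$. We compare $\bar g$ with $g^\circ=\mathrm E_b\nabla f(w+r_0b)$, which is linear in $f$.

If $y\le y_c$, no index $j\ge1$ is active, and (15) gives $f(w+r_0b)\le v_0/2$. Hence $\bar g=g^\circ$. If $y>y_c$, then (18) and $\|g^\circ-\nabla f(w)\|\le Lr_0$ give $\|\bar g-g^\circ\|\le C\sqrt L\beta$. Therefore
$$
\big\|\mathrm Eg-\mathrm E_b\nabla F(w+r_0b)\big\|\le C\sqrt L\,\mathrm E\beta.
$$
Now (4) with $\Phi=F$, together with $Lr_0^2\le\gamma\mu/4$, proves (10).

**Step 6: conclusion in case (B).** Here $f$ is convex and $y_c=\kappa\mu/8$. If $y>y_c$, convexity and (18) give
$$
\langle\bar g,w-w_*\rangle\ge y-y_*-C\sqrt L\,\beta\,\|w-w_*\|. \tag{19}
$$

Suppose instead that $y\le y_c$. Every active $j$ has $v_j\le\max\{\mu,8y\}\le\kappa\mu$. By (14), it satisfies $\tau_j^2\le\gamma/4$ and $Lr_j^2\le2\gamma(y+\mu)$. Also $y<v_J$, so $\sum_j\phi_j(y)=1$.

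We next show that the total weight $\omega=\sum_j\mathrm E_b\phi_j(f(w+r_jb))$ in (17) equals one up to *second* order in the radii. Since $\mathrm Eb=0$, smoothness gives $|\mathrm E_bf(w+r_jb)-y|\le Lr_j^2/2=\tau_j^2v_j/2$. For active $j$, Taylor's theorem and (16) then give
$$
\big|\mathrm E_b\phi_j(f(w+r_jb))-\phi_j(y)\big|\le\frac C{v_j}\,\tau_j^2v_j+\frac C{v_j^2}(4\tau_jv_j)^2\le C\gamma.
$$
Thus $|\omega-1|\le C\gamma$. The weights in (17) are nonnegative, so we may apply (4) with $\Phi=f$ to each gradient there. Using $|y-y_*|\le y+y_*$, we obtain
$$
\langle\bar g,w-w_*\rangle\ge\omega(y-y_*)-\sum_{j\text{ active}}\frac{Lr_j^2}2\ge y-y_*-C\gamma(y+y_*+\mu). \tag{20}
$$
Combine (19) and (20), take the expectation over $f$, and use $F_*\le F(w)$. This proves (10). ∎

### 4.4 Proofs of Theorems 3 and 5

Both proofs use the same family of problems. Let $B$ be a Bernoulli variable with mean $p\le1/\kappa$. Let $\xi\in[1/2,1]$ be independent of $B$, with $\log\xi$ having the squared-cosine density on $[-\log2,0]$ that vanishes at the two endpoints. Extended by zero, this density is $C^1$, and its Fisher information for location is a finite absolute constant $I_0$.

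Put $H=M/p$, and let $D>0$ satisfy $LD^2\le H$. For $\theta\in\Theta=[-D/\sqrt d,D/\sqrt d]^d$, define
$$
f(w)=\frac\lambda2\|w\|^2+B\,\xi\,s_\theta(w),\qquad s_\theta(w)=H+\frac L8\|w\|^2-\frac L4\langle\theta,\Gamma(w)\rangle. \tag{21}
$$
Here $\Gamma$ is either the identity or the map $\Gamma(w)=w\,\chi(\|w\|^2/r^2)$ with $r=C_2D$. In the second case, the Hessian of $\langle\theta,\Gamma\rangle$ has norm at most $C\|\theta\|/r$. We choose the absolute constant $C_2\ge1$ so that this norm is at most one.

In both cases $0\preceq\nabla^2s_\theta\preceq(L/2)I$. Also $\|\Gamma(w)\|\le\|w\|$, so $s_\theta\ge H-LD^2/8\ge H/2$. Since $\kappa\ge2$, every $f$ is nonnegative, $L$-smooth and $\lambda$-strongly convex. Moreover $M/4\le F_*\le F(0)\le M$. The family therefore lies in $\mathcal P_{\rm cvx}(M)$.

Because $\Gamma$ is the identity on the ball of radius $D$, solving $\nabla F=0$ gives the minimizer
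$$
w_*=\zeta\theta,\qquad \zeta=\frac{p\kappa\,\mathrm E\xi}{4+p\kappa\,\mathrm E\xi}\in\Big[\frac{p\kappa}{10},\frac{p\kappa}4\Big]. \tag{22}
$$

Draw the coordinates of $\theta$ independently from the squared-cosine density on $[-D/\sqrt d,D/\sqrt d]$. In the next lemma, expectations include this draw.

**Lemma 9.** *For the family (21) and any algorithm,*
$$
\mathrm E[F(\widehat w)-F_*]\ge\frac{c\,\lambda p^2\kappa^2D^2}{1+\mathcal I},\qquad\text{where}\quad \mathcal I=\frac{pL^2D^2}{d^2H^2}\sum_{t=1}^T\mathrm E\|\Gamma(x_t)\|^2.
$$

For Theorem 3, use the truncated map $\Gamma$, and take $p=1/\kappa$ and $\lambda D^2=Md\sqrt{\kappa/T}$. The condition $T\ge d^2\kappa$ ensures $LD^2\le\kappa M=H$. Since $\|\Gamma\|^2\le2C_2^2D^2$ everywhere,
$$
\mathcal I\le\frac{2C_2^2\lambda^2D^4T}{d^2\kappa M^2}=2C_2^2.
$$
By Lemma 9, the excess risk averaged over $\theta$ is at least $c\lambda D^2$. The same bound therefore holds for some $\theta$.

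For Theorem 5, take $\Gamma(w)=w$ and
$$
\varepsilon=\min\Big\{\rho,\ d\sqrt{\frac{\kappa M^3}{\rho T}}\Big\},\qquad p=\frac{\varepsilon}{\kappa M}\le\frac1\kappa,\qquad D^2=\frac HL.
$$
Then $\lambda p^2\kappa^2D^2=\varepsilon$, and (22) gives $\lambda\|w_*\|^2\le\varepsilon\le\rho$. The bound on the spread now implies $\sum_t\mathrm E\|x_t\|^2\le4T\rho/\lambda$. Hence
$$
\mathcal I\le\frac{4p^2\kappa T\rho}{d^2M}=\frac{4\varepsilon^2T\rho}{d^2\kappa M^3}\le4,
$$
and Lemma 9 gives an excess risk of at least $c\varepsilon$ for some $\theta$. In the setting of Remark 4, the point $w_*$ lies in $\mathcal W$ and the bound on $\sum_t\mathrm E\|x_t\|^2$ is automatic, so the same conclusion holds. ∎

### 4.5 Proof of Lemma 9

This is the van Trees argument (Gill and Levit, 1995), which we write out because the queries are adaptive. Let $\widehat\theta$ be the projection of $\widehat w/\zeta$ onto $\Theta$. By (3),
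$$
F(\widehat w)-F_*\ge\frac{\lambda\zeta^2}2\|\widehat\theta-\theta\|^2. \tag{23}
$$

Given $x_t$, the observed value is equivalent to $B_t$ together with, when $B_t=1$, the number $\log s_\theta(x_t)+\log\xi_t$. Include the algorithm's random seed in the data, and let $Q$ be the joint density of $\theta$ and the data. As a function of $\theta$, it is nonnegative and $C^1$, and it vanishes on the boundary of $\Theta$. Its gradient vanishes wherever $Q$ does. Integration by parts in $\theta$ gives
$$
\mathrm E\langle\widehat\theta-\theta,\nabla_\theta\log Q\rangle=d.
$$

The score $\nabla_\theta\log Q$ is the sum of the prior score and $T$ observation scores. Each observation score has mean zero given $\theta$ and the past, so all these terms are orthogonal. The prior score has second moment $\pi^2d^2/D^2$. The $t$-th observation score has second moment
$$
pI_0\,\mathrm E\|\nabla_\theta\log s_\theta(x_t)\|^2\le\frac{pI_0L^2}{4H^2}\,\mathrm E\|\Gamma(x_t)\|^2.
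$$
Thus $\mathrm E\|\nabla_\theta\log Q\|^2\le Cd^2(1+\mathcal I)/D^2$. The Cauchy–Schwarz inequality yields $\mathrm E\|\widehat\theta-\theta\|^2\ge cD^2/(1+\mathcal I)$, and (22) and (23) complete the proof. ∎

### 4.6 Proof of Corollary 6

For part 1, take $h=C_1M/\rho$ with $C_1\ge2$. The upper limit on $\rho$ makes $h$ admissible, in case (A) for $\mathcal P(M)$ and in case (B) for $\mathcal P_{\rm cvx}(M)$. The lower limit gives $d\sqrt{\kappa h/T}\le1/h\le1$, so
$$
\varepsilon_h\le2Md\sqrt{\kappa h/T}\le2M/h.
$$
By Theorem 4, the spread is at most $CM/h$, which is at most $\rho$ once $C_1$ is large enough. The excess risk is $O\big(d\sqrt{\kappa M^3/(\rho T)}\big)$. Theorem 5 gives the matching lower bound, because in this range its minimum is attained by the second term.

For part 2, note that $\mathcal W=\mathbb R^d$, so the average regret lies between $\mathrm{Sp}/2$ and $\kappa\,\mathrm{Sp}/2$. Put $\rho_0=M(d^2\kappa/T)^{1/3}$. The algorithm from part 1 with $\rho=C_1\rho_0$ has regret $O(\kappa T\rho_0)$.

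Conversely, suppose an algorithm has average regret at most $\rho_0/2$ on every problem in $\mathcal P_{\rm cvx}(M)$; otherwise there is nothing to prove. Its spread is then at most $\rho_0$. Let it return the mean of its queries. By Theorem 5, this point has excess risk at least $c\rho_0$ on some problem. By Jensen's inequality, the average regret on that problem is at least $c\rho_0$ as well. ∎

## 5 Conclusion and Future Work

For nonnegative smooth losses with a strongly convex risk, one value per sample suffices to reach the optimal $F_*d/\sqrt T$ rate for fixed $\kappa$, with no moment assumption beyond the mean. The cost of heavy tails appears in the distance at which the algorithm must query, and therefore in the regret, which becomes of order $T^{2/3}$.

Several questions remain. When the spread is unrestricted, the leading terms of our upper and lower bounds differ by $\sqrt{\log(2\kappa)}$ for convex losses and by $\kappa^{1/4}$ in general. In particular, we do not know whether convexity of the individual losses changes the minimax rate. We make no optimality claim for the exponentially decaying terms. Finally, our guarantees hold in expectation and require knowledge of $L$ and $\lambda$.
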